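\documentclass[a4paper]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\tikzstyle{arg}=[draw,circle,fill=gray!15,inner sep=1pt,minimum size=.6cm]
\tikzstyle{slot}=[draw,rounded corners,fill=gray!15,inner sep=5pt]

\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\down}{{\downarrow}\mathbb{S}}
\newcommand{\naive}{\mathit{na}}
\newcommand{\cf}{\mathit{cf}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\cnaive}{\textit{cl-naive}}
\newcommand{\tol}{\mathit{tol}}
\newcommand{\Real}{\mathit{Real}_{\naive}^{\mathit{wf}}}
\newcommand{\Rep}{\mathit{Rep}_{\naive}^{\mathit{wf}}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\problem}[3]{\begin{center}\fbox{\begin{tabular}{lp{9.5cm}}
\multicolumn{2}{l}{#1}\\[2pt] Input: & #2\\ Output: & #3\end{tabular}}\end{center}}

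\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{reduction}{Reduction}

\title{Repairing Concurrence for well-formed CAFs:\\ NEXP-completeness under Naive Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A claim-augmented argumentation framework (CAF) is concurrent under naive semantics if maximizing conflict-free sets of arguments and maximizing conflict-free sets of claims lead to the same claim-sets. Testing this property is $\coNP$-complete for well-formed CAFs \cite{KR21}. We ask whether it can be restored: does a given well-formed CAF have a concurrent well-formed replacement with the same maximal conflict-free claim-sets? We show that this problem is $\NEXP$-complete, even if only two arguments share a claim, and that the smallest replacement can be exponentially large. We also characterize the families of claim-sets that well-formed CAFs realize under inherited naive semantics. Recognizing them from an explicit list is $\NP$-complete for claim-sets of size at most three, and takes polynomial time for size at most two.
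\end{abstract}

\section{Introduction}

In a \emph{claim-augmented argumentation framework (CAF)} \cite{DW20}, every argument of an \emph{abstract argumentation framework (AF)} \cite{Dung95} carries a claim. The CAF is \emph{well-formed} if the targets of an argument depend only on its claim. A semantics that maximizes can do so before or after passing from arguments to claims, which gives its \emph{inherited} and its \emph{claim-level} variant. For preferred semantics the two variants agree on all well-formed CAFs \cite{DRW20,DRW23}. For naive semantics they do not: a maximal conflict-free set of arguments may have a claim-set that can still be enlarged. Deciding whether the two naive variants agree, the \emph{concurrence problem}, is $\coNP$-complete \cite{DGRW21}, and Kiesel and Rapberger \cite{KR21} proved that it remains so for well-formed CAFs.

A failed concurrence test does not tell us whether the fault lies with the conflicts between the claims or with the arguments chosen to model them. In the second case the CAF has a \emph{repair}: a concurrent well-formed CAF in which the same sets of claims are conflict-free. Behind this lies a question about expressiveness, namely which families of claim-sets are produced by inherited naive semantics on well-formed CAFs. The collection of families that a semantics can produce is called its \emph{signature}. Signatures were introduced for AFs in \cite{DDLW15} and determined for most claim-based semantics in \cite{DRW20,DRW23}. For inherited naive semantics on well-formed CAFs, some incomparable families are known to be missing \cite{DRW23}, but to our knowledge an exact description has remained open.

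In this paper, we settle both questions for finite frameworks.
\begin{itemize}
\item We characterize the signature (Theorem~\ref{thm:sig}). Membership is $\NP$-complete, already for incomparable families of sets with at most three claims (Theorem~\ref{thm:np}). For sets with at most two claims we give a polynomial-time criterion (Proposition~\ref{prop:two}).
\item Our main result is that deciding whether a well-formed CAF has a repair is $\NEXP$-complete, even if only two of its arguments share a claim (Theorem~\ref{thm:nexp}). The problem is therefore unconditionally outside $\NP$. The restriction is tight, since a CAF without shared claims is concurrent.
\item There are such CAFs with $O(n)$ arguments that have a repair, but none with fewer than $2^n$ arguments (Theorem~\ref{thm:size}).
\end{itemize}
The last two results persist if repairs may use auxiliary claims. Well-formedness of the repair is essential to them: without it, concurrence can always be restored.

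\section{Preliminaries}\label{sec:prel}

Our notation follows \cite{KR21}. All frameworks and families of sets are finite, and hardness refers to polynomial-time many-one reductions.

\paragraph{Abstract Argumentation.}
An AF is a pair $F=(A,R)$ of a set $A$ of arguments and an attack relation $R\subseteq A\times A$. We write $\cf(F)$ for the family of \emph{conflict-free} sets, that is, sets $E\subseteq A$ with $R\cap(E\times E)=\emptyset$. Its $\subseteq$-maximal members are the \emph{naive extensions}; they form the family $\naive(F)$.

\paragraph{Reasoning about claims.}
A CAF $\CF=(A,R,\cl)$ consists of an AF $F=(A,R)$ and a map $\cl$ from arguments to claims. It is \emph{well-formed} if any two arguments with equal claims have equal sets of targets. An argument with claim $c$ is called a \emph{$c$-argument}.

\begin{definition}
For $\sigma\in\{\cf,\naive\}$ let $\sigma_c(\CF)=\{\cl(E)\mid E\in\sigma(F)\}$. The members of $\naive_c(\CF)$ are the \emph{i-naive} sets. The $\subseteq$-maximal members of $\cf_c(\CF)$ are the \emph{cl-naive} sets; they form the family $\cnaive(\CF)$. We call $\CF$ \emph{concurrent} if $\naive_c(\CF)=\cnaive(\CF)$.
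\end{definition}

A family $\bS$ is \emph{incomparable} if none of its members properly contains another. We write $\down$ for the family of all subsets of members of $\bS$. Every conflict-free set lies in a naive extension, so $\cf_c(\CF)={\downarrow}\naive_c(\CF)$. Hence the cl-naive sets are the maximal i-naive sets, and $\CF$ is concurrent iff $\naive_c(\CF)$ is incomparable \cite{DGRW21}.

\paragraph{Tolerance.}
In a well-formed CAF, the \emph{tolerance set} of an argument $a$ is
\[
\tol(a)=\{c\in\cl(A)\mid \text{no $c$-argument attacks } a\}.
\]
An argument $a'$ attacks $a$ iff $\cl(a')\notin\tol(a)$. Conversely, this rule turns any choice of claims and tolerance sets into a well-formed CAF. We say that $a$ \emph{tolerates} the elements and the subsets of $\tol(a)$. A claim $c$ tolerates a set $X$ if some $c$-argument does. For a set $S$ of claims, let
\[
E_S=\{a\in A\mid \cl(a)\in S\subseteq\tol(a)\}.
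\]
A set $S\in\cf_c(\CF)$ \emph{admits} a claim $d\notin S$ if $S\cup\{d\}\in\cf_c(\CF)$ and every argument in $E_S$ tolerates $d$.

The following lemma rephrases standard facts about well-formed CAFs, cf.\ \cite{DW20}.

\begin{lemma}\label{lem:basic}
Let $\CF$ be well-formed and $S\subseteq\cl(A)$.
\begin{enumerate}
\item[(a)] $S\in\cf_c(\CF)$ iff every $c\in S$ tolerates $S$.
\item[(b)] If $E$ is a naive extension with $\cl(E)=S$, then $E=E_S$.
\item[(c)] If $S\in\cf_c(\CF)$, then $S$ is i-naive iff it admits no claim.
\end{enumerate}
\end{lemma}
\begin{proof}
A set $E$ is conflict-free iff all its members tolerate $\cl(E)$. So $E_S$ is conflict-free and contains every conflict-free set with claim-set $S$. This gives (a) and (b), and shows that $S\in\cf_c(\CF)$ is i-naive iff $E_S$ is naive. If $E_S\cup\{a\}$ is conflict-free for some $a\notin E_S$, then $\cl(a)\notin S$ and $S$ admits $\cl(a)$. Conversely, if $S$ admits $d$, then $E_{S\cup\{d\}}$ contains a $d$-argument $a$, and $E_S\cup\{a\}$ is conflict-free.
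\end{proof}

All our lower bounds rest on the next observation. It says that the i-naive sets can force an argument to tolerate further claims.

\begin{lemma}\label{lem:compl}
For every well-formed CAF $\CF$ there is a map $g\colon\cf_c(\CF)\to\naive_c(\CF)$ such that $S\subseteq g(S)$ and every argument in $E_S$ tolerates $g(S)$. In particular,
\begin{equation}\label{eq:force}
\text{if } c\in S\subseteq X\in\cf_c(\CF), \text{ then } c \text{ tolerates } X\cup g(S).
\end{equation}
\end{lemma}
\begin{proof}
Extend $E_S$ to a naive extension $E$ and let $g(S)=\cl(E)$. For \eqref{eq:force}, take a $c$-argument that tolerates $X$. It belongs to $E_S$.
\end{proof}

We call such a map $g$ a \emph{completion} of $\CF$.

\section{The Realizability Problem for Naive Semantics}\label{sec:real}

A family $\bS$ is \emph{realizable} if $\bS=\naive_c(\CG)$ for some well-formed CAF $\CG$.

\problem{$\Real$}{A nonempty family $\bS$ of claim-sets, given as a list}{\textsc{true} iff $\bS$ is realizable}

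We first show that a realizing CAF can be rebuilt from a completion. Let $C=\bigcup\bS$. A \emph{selector} for $\bS$ is a map $g\colon\down\to\bS$ with $T\subseteq g(T)$ for all $T$. Given $g$ and a claim $c$, call a set $Y\subseteq C$ \emph{$c$-closed} if $g(T)\subseteq Y$ for all $T\in\down$ with $c\in T\subseteq Y$. The $c$-closed sets include $C$ and are closed under intersection, so every $S\subseteq C$ has a least $c$-closed superset $h_c(S)$. Witnessing functions have been used before to describe realizability in other argumentation formalisms \cite{LPS16}.

\begin{theorem}\label{thm:sig}
A nonempty family $\bS$ is realizable iff it has a selector such that
\begin{enumerate}
\item[(i)] every $N\subseteq C$ with $N\notin\down$ contains a claim $c$ such that $N\not\subseteq h_c(S)$ whenever $c\in S\in\bS$;
\item[(ii)] for all $S\in\bS$ and $d\notin S$ with $S\cup\{d\}\in\down$, there is $c\in S$ with $d\notin h_c(S)$.
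\end{enumerate}
In this case, $\sum_{S\in\bS}|S|$ arguments with claims in $C$ suffice to realize $\bS$.
\end{theorem}
\begin{proof}
First let $\CG$ realize $\bS$. Then $\cf_c(\CG)=\down$, so a completion $g$ of $\CG$ is a selector. By Lemma~\ref{lem:compl}, $\tol(a)\cap C$ is $c$-closed for every $c$-argument $a$. Thus, for $c\in S\in\bS$, all $c$-arguments in $E_S$ tolerate $h_c(S)$, and there is at least one of them. For (i), take a claim $c\in N$ that does not tolerate $N$. For (ii), take the claim of an argument in $E_S$ that does not tolerate $d$. Both exist by Lemma~\ref{lem:basic}.

Now let $g$ satisfy (i) and (ii). For all $c\in S\in\bS$, introduce a $c$-argument with tolerance set $h_c(S)$, and call the resulting well-formed CAF $\CG$. Lemma~\ref{lem:basic}(a) and (i) give $\cf_c(\CG)=\down$. By (ii), no member of $\bS$ admits a claim. If $T\in\down\setminus\bS$, then all arguments in $E_T$ tolerate $g(T)$ by closedness, so $T$ admits every claim in the nonempty set $g(T)\setminus T$. Lemma~\ref{lem:basic}(c) yields $\naive_c(\CG)=\bS$.
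\end{proof}

A selector can be exponentially larger than $\bS$, but the bound on the number of arguments provides a short certificate.

\begin{proposition}\label{prop:inNP}
$\Real$ is in $\NP$.
\end{proposition}
\begin{proof}
Guess a well-formed CAF with at most $\sum_{S\in\bS}|S|$ arguments and claims in $C$. After deleting self-attacking arguments, its naive extensions are the maximal independent sets of a graph, and these can be listed with polynomial delay \cite{JYP88}. By Lemma~\ref{lem:basic}(b), distinct naive extensions have distinct claim-sets. We may therefore reject as soon as $|\bS|+1$ extensions have appeared. Otherwise we compare the listed claim-sets with $\bS$.
\end{proof}

The next reduction shows that no polynomial-time test can replace the search for a selector, unless $\mathsf{P}=\NP$.

\begin{reduction}\label{red:np}
Let $G$ be a graph with nonempty vertex set $V$ and without isolated vertices. As claims we use the vertices, the colors $1,2,3$, a claim $\pi$, claims $p_u,q_u$ for each $u\in V$, and a claim $r_{e,k}$ for each edge $e$ and color $k$. The family $\bS_G$ consists of the sets
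\begin{align*}
&\{u,q_u\},\ \{u,\pi,p_u\},\ \{\pi,p_u,q_u\} &&\text{for each } u\in V,\\
&\{u,v,\pi\} &&\text{for each edge } \{u,v\},\\
&\{u,k,r_{e,k}\} &&\text{for each edge $e$, each $u\in e$ and each color $k$.}
\end{align*}
\end{reduction}

The sets in the first line keep $\pi$ and $q_u$ out of the completion of $\{u\}$, so that this completion has to contain a color. The other sets prevent adjacent vertices from receiving the same one.

\begin{theorem}\label{thm:np}
$\Real$ is $\NP$-complete, even for incomparable families of sets of size at most three.
\end{theorem}
\begin{proof}
The family $\bS=\bS_G$ is incomparable. By Proposition~\ref{prop:inNP}, it suffices to show that it is realizable iff $G$ is 3-colorable.

First let $\CG$ realize $\bS$, with completion $g$. For $u\in V$ consider $N=\{u,\pi,q_u\}$. This set is not in $\down$, but all its proper subsets are. Since $g(\{q_u\})$ contains $u$ or $\pi$, \eqref{eq:force} shows that $q_u$ tolerates $N$. Since $g(\{\pi,p_u\})$ is one of $\{u,\pi,p_u\}$ and $\{\pi,p_u,q_u\}$, we can apply \eqref{eq:force} with the other one as $X$, and so $\pi$ tolerates $N$. By Lemma~\ref{lem:basic}(a), $u$ does not tolerate $N$. By \eqref{eq:force} again, $g(\{u\})$ contains neither $\pi$ nor $q_u$. It therefore contains a color, which we call $f(u)$.

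Suppose that $f(u)=f(v)=k$ for an edge $e=\{u,v\}$. By \eqref{eq:force} with $X=e$, both $u$ and $v$ tolerate $\{u,v,k\}$. The set $g(\{k,r_{e,k}\})$ is one of $\{u,k,r_{e,k}\}$ and $\{v,k,r_{e,k}\}$. Taking the other one as $X$, we see that $k$ tolerates $\{u,v,k\}$ too. Hence $\{u,v,k\}\in\down$, which is false. So $f$ is a proper coloring.

Now let $f$ be a proper coloring. Each claim $c\notin V$ gets one argument, whose tolerance set is the union of all members of $\bS$ containing $c$. For $u\in V$ let $B_{u,k}=\{u,k\}\cup\{r_{e,k}\mid u\in e\}$. We introduce a $u$-argument with tolerance set $B_{u,f(u)}\cup Y$ for each of the following sets $Y$:
\[
\{q_u\},\qquad B_{u,k}\ \text{ for each color } k,\qquad \{\pi,p_u,v\}\ \text{ for each neighbor $v$ of $u$}.
\]
In the resulting CAF $\CG$, each member of $\bS$ is tolerated by all its elements, so $\down\subseteq\cf_c(\CG)$. For the converse let $S\in\cf_c(\CG)$. The tolerance sets of the claims outside $V$ force $S\setminus V$ into a set of the form $\{\pi,p_v,q_v\}$ or $\{k,r_{e,k}\}$. This settles the case $S\cap V=\emptyset$. If $S\cap V=\{u\}$, the tolerance sets of the $u$-arguments further force $S$ into $\{u,q_u\}$, $\{u,\pi,p_u\}$ or some $\{u,k,r_{e,k}\}$ with $u\in e$. If $S$ contains distinct vertices $u,v$, then they are adjacent, and $f(u)\neq f(v)$ gives
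\[
S\subseteq\bigl(B_{u,f(u)}\cup\{\pi,p_u,v\}\bigr)\cap\bigl(B_{v,f(v)}\cup\{\pi,p_v,u\}\bigr)=\{u,v,\pi\}.
\]
Thus $\cf_c(\CG)=\down$.

It remains to show that every $S\in\down\setminus\bS$ admits a claim. If $S\cup\{d\}\in\down$, then $d$ is tolerated by all arguments in $E_S$ whose claim is outside $V$. So we are done if $S\cap V=\emptyset$. Otherwise, inspection of the sets $Y$ gives the following admitted claims, where $e$ is an edge at $u$ and $v$ is a neighbor of $u$.
\[
\begin{array}{c|cccccc}
S&\{u\}&\{u,k\}&\{u,r_{e,k}\}&\{u,\pi\}&\{u,p_u\}&\{u,v\}\\\hline
\text{admitted claim}&f(u)&r_{e,k}&k&p_u&\pi&\pi
\end{array}
\]
By Lemma~\ref{lem:basic}(c), $\CG$ realizes $\bS$.
\end{proof}

The bound three cannot be lowered unless $\mathsf{P}=\NP$. If all members of $\bS$ have size at most two, let $G_\bS$ be the graph on $\bigcup\bS$ whose edges are the two-element members. We call a component of $G_\bS$ \emph{critical} if it has no vertex $c$ with $\{c\}\in\bS$ and all its blocks are triangles. Critical components can be found in polynomial time.

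\begin{proposition}\label{prop:two}
A nonempty family $\bS\neq\{\emptyset\}$ of sets of size at most two is realizable iff $\emptyset\notin\bS$ and $G_\bS$ has no critical component.
\end{proposition}
\begin{proof}
First let $\CG$ realize $\bS$, with completion $g$. An empty naive extension would be the only one, so $\emptyset\notin\bS$. Suppose there is a critical component, and write $g(\{c\})=\{c,r(c)\}$ for its vertices $c$. The incidence graph between its vertices and its triangles is a tree. Each triangle $N$ has a vertex $c$ that does not tolerate $N$, and $r(c)\notin N$ by \eqref{eq:force}. Assign the tree edge $(c,N)$ to $N$. To each vertex $c$, assign the tree edge $(c,N')$, where $N'$ is the triangle containing $c$ and $r(c)$. All assigned edges are distinct. So the tree has at least as many edges as nodes, a contradiction.

Now assume both conditions. Every component has a vertex $c$ with $\{c\}\in\bS$, or a bridge, or a block with at least four vertices and hence a cycle of length at least four. We define a map $r$ on the vertices. Let $r(c)=c$ whenever $\{c\}\in\bS$. In each component without such a vertex, let $r$ swap the ends of one bridge or rotate one cycle of length at least four. Every other vertex is mapped to its successor on a shortest path to the vertices treated so far. A triangle $N$ with $r(N)\subseteq N$ contains a cycle of $r$, which can only be a fixed point. Hence every triangle $N$ has a vertex $c$ with $r(c)\notin N\setminus\{c\}$.

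Take a selector with $g(\{c\})=\{c,r(c)\}$. Then $h_c(S)=S\cup\{r(c)\}$ for $c\in S\in\bS$. A set outside $\down$ contains two non-adjacent vertices or a triangle. Condition (i) of Theorem~\ref{thm:sig} is witnessed by either of the two vertices in the first case, and by the vertex found above in the second. Condition (ii) only concerns singletons $\{c\}\in\bS$, and for these $h_c(\{c\})=\{c\}$.
\end{proof}

\section{The Repair Problem for Naive Semantics}\label{sec:rep}

We now turn to families that are given by a CAF.

\begin{definition}
A \emph{repair} of a well-formed CAF $\CF$ is a concurrent well-formed CAF $\CG$ with $\cnaive(\CG)=\cnaive(\CF)$.
\end{definition}

\problem{$\Rep$}{A well-formed CAF $\CF$}{\textsc{true} iff $\CF$ has a repair}

Since $\cnaive(\CF)$ is incomparable, the repairs of $\CF$ are exactly the well-formed CAFs that realize $\cnaive(\CF)$. If $\CG$ did not have to be well-formed, the answer would always be positive: take a $c$-argument $(c,S)$ for all $c\in S\in\cnaive(\CF)$, and let arguments with different second entries attack each other.

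We can list $\cnaive(\CF)$ in exponential time and then run the procedure of Proposition~\ref{prop:inNP}. Hence $\Rep$ is in $\NEXP$.

For hardness we start from \emph{succinct 3-colorability}. Its input is a Boolean circuit that computes the adjacency relation of a graph on $\{0,1\}^n$, and deciding whether this graph is 3-colorable is $\NEXP$-complete \cite{PY86,KP91}. We first put the problem into clausal form.

\begin{definition}
Fix disjoint sets $D_i=\{d_i^1,d_i^2,d_i^3\}$, $i\in\{1,2\}$, of \emph{colors}. A \emph{table instance} $I$ consists of a set $V$ of variables, split into disjoint sets $X_1,X_2,W$, and a set $\CK$ of \emph{clauses}. A clause is a set of literals over $V$ and colors that includes neither all of $D_1$ nor all of $D_2$.

An \emph{assignment} to $X\subseteq V$ is a set consisting of exactly one of the literals $v,\bar v$ for each $v\in X$. For an assignment $\alpha$ to $V$, we write $\alpha_i$ for its restriction to $X_i$. A set $\alpha\cup\{d_1,d_2\}$ with $d_1\in D_1$ and $d_2\in D_2$ is a \emph{violation} if it meets every clause. A \emph{solution} is a pair of functions $f_1,f_2$, where $f_i$ maps assignments to $X_i$ into $D_i$, such that no set $\alpha\cup\{f_1(\alpha_1),f_2(\alpha_2)\}$ is a violation.
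\end{definition}

\begin{lemma}\label{lem:table}
Let $B$ be a circuit of fan-in two whose input consists of assignments $\xi_1,\xi_2$ to $X_1,X_2$ and colors $d_1\in D_1$, $d_2\in D_2$, the latter given by six indicator bits. In polynomial time one can construct a table instance with $O(|B|)$ variables and clauses such that $\xi_1\cup\xi_2\cup\{d_1,d_2\}$ is contained in a violation iff $B(\xi_1,\xi_2,d_1,d_2)=1$. Moreover, deciding whether a table instance has a solution is $\NEXP$-hard.
\end{lemma}
\begin{proof}
Let $W$ have a variable for each gate. Take the usual clauses stating that all gates are evaluated correctly and that the output is $1$. Replace each negated color by the other two colors of the same set $D_i$, and drop the clauses that include all of $D_1$ or all of $D_2$. Neither step affects inputs that have exactly one color from each $D_i$.

Given a succinct graph, identify the assignments to $X_1$ and those to $X_2$ with its vertices. Let $B(\xi_1,\xi_2,d_1^k,d_2^l)=1$ iff $\xi_1=\xi_2$ and $k\neq l$, or $\xi_1,\xi_2$ are adjacent and $k=l$. Then $(f_1,f_2)$ is a solution iff $f_1$ and $f_2$ describe the same coloring and this coloring is proper.
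\end{proof}

In the reduction, the clauses serve as a third set of colors. We therefore put $X_3=V$, $D_3=\CK$ and $\alpha_3=\alpha$.

\begin{reduction}\label{red:nexp}
Given a table instance $I$, define the \emph{slots}
\[
L_v=\{v,\bar v,v^\circ\}\quad(v\in V),\qquad O_i=D_i\cup P_i\quad(i=1,2,3),
\]
where $P_i=\{p_{i,v}\mid v\in X_i\}$ and all $v^\circ$, $p_{i,v}$ are new symbols. Let $C$ consist of the elements of all slots and three further claims $y,b,z$. The graph $H$ on $C$ has the following edges.
\begin{enumerate}
\item[(H1)] Each slot is a clique.
\item[(H2)] Each $p_{i,v}$ is adjacent to $v$ and $\bar v$.
\item[(H3)] Each clause is adjacent to the literals and colors it contains.
\item[(H4)] The claim $y$ is adjacent to all of $O_1\cup O_2\cup O_3$, and $b$ is adjacent to all of $O_3$.
\end{enumerate}
The CAF $\CF_I=(A,R,\cl)$ is given by
\begin{align*}
A&=(C\setminus\{z\})\cup\{z_y,z_b\},\\
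R&=\{(c,c')\mid c,c'\text{ are adjacent in }H\}\cup\{(y,z_y),(b,z_b)\},
\end{align*}
with $\cl(z_y)=\cl(z_b)=z$ and $\cl(c)=c$ for all other arguments.
\end{reduction}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth]
\small
\node[arg,label={left:$z$}] (zy) at (-2.4,3) {$z_y$};
\node[arg] (y) at (-0.6,3) {$y$};
\node[arg] (b) at (2.4,3) {$b$};
\node[arg,label={right:$z$}] (zb) at (4.2,3) {$z_b$};
\node[slot] (o1) at (-3.6,1.4) {$O_1=D_1\cup P_1$};
\node[slot] (o3) at (0,1.4) {$O_3=\CK\cup P_3$};
\node[slot] (o2) at (3.6,1.4) {$O_2=D_2\cup P_2$};
\node[slot] (l) at (0,0) {$L_v=\{v,\bar v,v^\circ\}$, $v\in V$};
\draw[->,thick] (y)--(zy);
\draw[->,thick] (b)--(zb);
\draw[thick] (y)--(o1) (y)--(o2) (y)--(o3) (b)--(o3);
\draw[thick,dashed] (o1)--(o3) (o2)--(o3) (l)--(o1) (l)--(o2) (l)--(o3);
\end{tikzpicture}
\caption{Outline of Reduction~\ref{red:nexp}. Solid lines stand for mutual attacks with all members of a slot, dashed lines for the mutual attacks from (H2) and (H3).}\label{fig:red}
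\end{figure}

Figure~\ref{fig:red} shows the construction. Only $z_y$ and $z_b$ share a claim, and they attack nothing, so $\CF_I$ is well-formed. Its conflict-free claim-sets are
\[
\Delta=\{S\subseteq C\mid S\text{ is independent in $H$ and }\{y,b,z\}\not\subseteq S\}.
\]

The idea is as follows. The four arguments $y,b,z_y,z_b$ alone have the cl-naive sets $\{y,b\},\{y,z\},\{b,z\}$, and so have no repair by Proposition~\ref{prop:two}. As in \cite{KR21}, we attach literals and clauses to a small non-concurrent CAF, so that meeting all clauses frees a distinguished argument, here $b$. The new part is the use of the slots $O_1$ and $O_2$. In a repair, the completion of $\xi\cup\{z\}$ has to choose a color for each assignment $\xi$ to $X_1$ or $X_2$. By Lemma~\ref{lem:compl}, this choice binds \emph{every} $z$-argument that tolerates $\xi\cup\{z\}$, whatever other literals it tolerates. A repair thus fixes two tables of exponential size, and its $z$-arguments check all pairs of entries.

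\begin{lemma}\label{lem:sound}
Let $\CG$ be a repair of $\CF_I$. Then $I$ has a solution $(f_1,f_2)$ such that, in $\CG$,
\begin{enumerate}
\item[(a)] for $i\in\{1,2\}$ and every assignment $\xi$ to $X_i$, each $z$-argument that tolerates $\xi\cup\{z\}$ also tolerates $f_i(\xi)$;
\item[(b)] no $z$-argument tolerates $M\cup\{y,z\}$ for a violation $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\cf_c(\CG)=\Delta$. Let $g$ be a completion of $\CG$. By concurrence, all its values are maximal in $\Delta$.

Let $N=\{y,b,z\}$; all proper subsets of $N$ lie in $\Delta$. The set $g(\{y\})$ contains $b$ or $z$, because otherwise $z$ could be added to it. By \eqref{eq:force}, $y$ tolerates $N$. In the same way $g(\{b\})$ contains $y$ or $z$, and $b$ tolerates $N$. Since $N\notin\Delta$, Lemma~\ref{lem:basic}(a) gives that
\begin{equation}\label{eq:z}
z\text{ does not tolerate }\{y,b,z\}.
\end{equation}

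Let $\xi$ be an assignment to $X_i$, $i\in\{1,2\}$, and let $T=g(\xi\cup\{z\})$. As $\xi\cup\{b,z\}\in\Delta$, \eqref{eq:force} shows that $z$ tolerates $T\cup\{b\}$. So $y\notin T$ by \eqref{eq:z}. By (H2), $T\cap P_i=\emptyset$. By (H1), $T$ contains at most one clause, and so some color $d\in D_i$ occurs in no clause of $T$. If $T$ were disjoint from $D_i$, we could add $d$ to $T$, contrary to maximality. Hence $T$ contains a color from $D_i$, which we take as $f_i(\xi)$. Now (a) holds by Lemma~\ref{lem:compl}.

For (b), let $M$ be a violation. Then $S=M\cup\{z\}$ lies in $\Delta$. The claim $y$ and all elements of $O_3$ have a neighbor in $M$, by (H2)--(H4). So none of them is in $g(S)$, and maximality gives $b\in g(S)$. A $z$-argument tolerating $M\cup\{y,z\}$ would belong to $E_S$ and thus tolerate $b$ as well, contrary to \eqref{eq:z}.

Finally, let $\alpha$ be an assignment to $V$. Since $\alpha\cup\{y,z\}\in\Delta$, some $z$-argument tolerates this set. By (a), it also tolerates $f_1(\alpha_1)$ and $f_2(\alpha_2)$. By (b), $\alpha\cup\{f_1(\alpha_1),f_2(\alpha_2)\}$ is not a violation.
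\end{proof}

For the converse we must also handle claim-sets that leave some variables unassigned. This is the purpose of the claims $v^\circ$ and $p_{i,v}$.

\begin{lemma}\label{lem:complete}
If $I$ has a solution, then $\CF_I$ has a repair that arises by replacing $z_b$ with other $z$-arguments.
\end{lemma}
\begin{proof}
Let $(f_1,f_2)$ be a solution. For each assignment $\alpha$ to $V$, choose a clause $f_3(\alpha)$ disjoint from $\alpha\cup\{f_1(\alpha_1),f_2(\alpha_2)\}$. Then
\[
M_\alpha=\alpha\cup\{f_1(\alpha_1),f_2(\alpha_2),f_3(\alpha_3)\}
\]
is independent in $H$. We obtain $\CG$ from $\CF_I$ by deleting $z_b$ and adding, for each $\alpha$, a $z$-argument $z_\alpha$ that attacks nothing and has
\[
\tol(z_\alpha)=M_\alpha\cup\{y,z\}\cup\{v^\circ\mid v\in V\}\cup P_1\cup P_2\cup P_3 .
\]
The CAF $\CG$ is well-formed. As in $\CF_I$, we have $\tol(z_y)=C\setminus\{y\}$, and each argument $c\in C\setminus\{z\}$ tolerates all claims except its neighbors in $H$.

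We first check that $\cf_c(\CG)=\Delta$. No $z$-argument tolerates both $y$ and $b$, so $\cf_c(\CG)\subseteq\Delta$. Conversely, it suffices to see that $z$ tolerates every $S\in\Delta$ with $z\in S$. If $y\notin S$, then $z_y$ tolerates $S$. If $y\in S$, then $S\setminus\{y,z\}$ consists of at most one element from each $L_v$, and some $z_\alpha$ tolerates $S$.

By Lemma~\ref{lem:basic}(c), it remains to show that every non-maximal $S\in\Delta$ admits a claim. If $S\cup\{d\}\in\Delta$, then the only arguments in $E_S$ that can fail to tolerate $d$ are $z$-arguments. We distinguish three cases.

Case I: $E_S$ contains no $z_\alpha$. Take any $d\notin S$ with $S\cup\{d\}\in\Delta$. If $z\notin S$, then $S$ admits $d$. If $z\in S$, then $d\neq y$, because otherwise some $z_\alpha$ would tolerate $S\cup\{y\}$ and lie in $E_S$. So $z_y$ tolerates $d$, and $S$ admits $d$.

Case II: $S$ misses a slot $L_v$. The claim $v^\circ$ has no neighbor outside $L_v$, and all $z$-arguments tolerate it. So $S$ admits $v^\circ$.

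Case III: $E_S$ contains some $z_\alpha$, and $S$ meets every $L_v$. Then $z\in S$ and $b\notin S$. We have $y\notin S$: otherwise neither $b$ nor an element of a slot could be added, and $S$ would be maximal. Also, $S$ misses some $O_i$: otherwise $y$ and $b$ would have a neighbor in $S$, and again $S$ would be maximal. Fix such an $i$.

If $v^\circ\in S$ for some $v\in X_i$, then $v,\bar v\notin S$, so $p_{i,v}$ has no neighbor in $S$. All $z$-arguments tolerate $p_{i,v}$, and $S$ admits it.

Otherwise $S$ contains an assignment $\xi$ to $X_i$. Let $d=f_i(\xi)$. Every $z_\beta\in E_S$ has $\beta_i=\xi$ and therefore tolerates $d$, as does $z_y$. In particular $d\in M_\alpha$. Since $M_\alpha$ is independent, the only neighbors of $d$ in $\tol(z_\alpha)$ are $y$ and the elements of $P_i$. None of these lies in $S$, and $S\subseteq\tol(z_\alpha)$. Hence $S\cup\{d\}\in\Delta$, and $S$ admits $d$.
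\end{proof}

\begin{theorem}\label{thm:nexp}
$\Rep$ is $\NEXP$-complete, even for well-formed CAFs in which only two arguments share a claim. In particular, it is not in $\NP$.
\end{theorem}
\begin{proof}
Membership was shown above. The CAF $\CF_I$ can be built in polynomial time, and by Lemmas~\ref{lem:sound} and~\ref{lem:complete} it has a repair iff $I$ has a solution. Hardness follows from Lemma~\ref{lem:table}. Finally, $\NP\neq\NEXP$ by the nondeterministic time hierarchy theorem.
\end{proof}

The repair in Lemma~\ref{lem:complete} is exponentially large. In general this cannot be avoided.

\begin{theorem}\label{thm:size}
If a well-formed CAF with $m$ claims has a repair, then it has one with at most $m2^m$ arguments. For every $n\geq1$ there is a well-formed CAF with $O(n)$ arguments, only two of which share a claim, that has a repair but none with fewer than $2^n$ arguments.
\end{theorem}
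\begin{proof}
The upper bound follows from Theorem~\ref{thm:sig}. For the lower bound let $|X_1|=n$ and $X_2=\emptyset$. For an assignment $\xi$ to $X_1$, let $(\rho(\xi),\bar\rho(\xi))$ be $(d_1^1,d_1^2)$ if $\xi$ has an even number of positive literals, and $(d_1^2,d_1^1)$ otherwise. Apply Lemma~\ref{lem:table} to a circuit of size $O(n)$ that outputs $1$ iff $d_1\neq\rho(\xi_1)$. The solutions of the resulting instance $I$ are the pairs $(f_1,f_2)$ with $f_1=\rho$. So $\CF_I$ has $O(n)$ arguments and has a repair.

Let $\CG$ be any repair, with $(f_1,f_2)$ as in Lemma~\ref{lem:sound}. For each assignment $\xi$ to $X_1$, choose an assignment $\alpha^\xi\supseteq\xi$ to $V$ such that $\alpha^\xi\cup\{\bar\rho(\xi),f_2(\emptyset)\}$ is a violation. Choose also a $z$-argument $a_\xi$ that tolerates $\alpha^\xi\cup\{y,z\}\in\Delta$.

Suppose that $a_\xi=a_\eta$ with $\xi\neq\eta$. Then $a_\xi$ tolerates $\xi\cup\eta$, which contains an assignment $\xi'$ that differs from $\xi$ in exactly one variable. By Lemma~\ref{lem:sound}(a), $a_\xi$ tolerates $f_1(\xi')=\bar\rho(\xi)$ and $f_2(\emptyset)$. This contradicts Lemma~\ref{lem:sound}(b). Hence the $2^n$ arguments $a_\xi$ are distinct.
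\end{proof}

One might hope to escape these bounds by adding auxiliary claims that are ignored in the outcome. This gains nothing.

\begin{proposition}\label{prop:aux}
Let $\CF$ be a well-formed CAF with set of claims $C$, and let $\CG$ be a well-formed CAF with $\{S\cap C\mid S\in\naive_c(\CG)\}=\cnaive(\CF)$. Deleting from $\CG$ all arguments with claims outside $C$ yields a repair of $\CF$.
\end{proposition}
\begin{proof}
The resulting CAF $\CG'$ is well-formed. A naive extension $E'$ of $\CG'$ extends to a naive extension $E$ of $\CG$, and $E\setminus E'$ contains only deleted arguments. So $\cl(E')=\cl(E)\cap C\in\cnaive(\CF)$. Conversely, every $S\in\cnaive(\CF)$ lies in $\cf_c(\CG')$ and is thus contained in an i-naive set of $\CG'$. That set belongs to the incomparable family $\cnaive(\CF)$, so it equals $S$.
\end{proof}

The lower bounds also hold if a repair must in addition preserve the claim-sets of the stable and the preferred extensions \cite{Dung95}, because the repair from Lemma~\ref{lem:complete} does so. Indeed, both in $\CF_I$ and in that repair, the $z$-arguments attack nothing and the other arguments form the symmetric AF given by $H-z$. Under either semantics, an extension therefore consists of a maximal independent set $M$ of $H-z$ and all $z$-arguments not attacked by $M$. In both CAFs its claim-set is $M\cup\{z\}$ if this set lies in $\Delta$, and $M$ otherwise.

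Finally, the reduction applies to AFs with collective attacks (SETAFs). Here an attack is a pair $(T,a)$ of a set of arguments and an argument, and a set is conflict-free if it includes $T\cup\{a\}$ for no attack. Under stable and preferred semantics, every SETAF can be translated into a well-formed CAF \cite{DRW20b}. Now $\Delta$ is the family of conflict-free sets of the SETAF on $C$ whose attacks are the edges of $H$ and $(\{y,b\},z)$. So deciding whether the naive extensions of a given SETAF are the i-naive sets of some well-formed CAF is $\NEXP$-hard, even if only one attack is collective. Membership in $\NEXP$ follows as for $\Rep$.

\section{Conclusion}

For well-formed CAFs under naive semantics, restoring concurrence is provably harder than testing it: the test is $\coNP$-complete, while the existence of a repair is $\NEXP$-complete, and one pair of arguments with a common claim is enough for this. The cause is Lemma~\ref{lem:compl}, by which the way one claim-set is completed constrains all arguments that support it. The same lemma describes the signature of inherited naive semantics, and it explains why this signature has no polynomial-time test unless $\mathsf{P}=\NP$. We have not determined the complexity of the repair problem when the repair must have polynomial size, or when the attack graph has bounded degree.

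\end{document}
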